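\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\pb}{\bullet}
\newcommand{\pw}{\circ}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\one}{\mathbf{1}}

\title{Greedily Solving Zero-Sum POSG Subgames: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Escudie, Sabatelli and Dibangoye (2024) says that greedy
decision rules in a zero-sum partially observable stochastic game (zs-POSG)
solve a linear program of size polynomial in the representation of the value
function. This paper derives the theorem from one identity and one separating
hyperplane. The argument applies to every finite representation. It shows that
the program is greedy for a closure of the represented function, and that the
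value functions of a player, optimal or under a fixed policy, equal their
closures. For arbitrary point-based estimates the closure cannot be omitted: the
original statement then fails in a two-stage game, and exact greedy selection is
NP-hard. Taking the closure never increases the uniform error of an estimate.
\end{abstract}

\section{Introduction}

Dynamic programming under partial observability replaces the hidden state by a
probability distribution and exploits the shape of the resulting value function
\cite{smallwood}. For zero-sum partially observable stochastic games (zs-POSGs),
this distribution is the occupancy state. Wiggers et al.\ \cite{wiggers}, Delage
et al.\ \cite{delage} and Cunha et al.\ \cite{cunha} described how the value
depends on it. Building on the last of these descriptions, Escudie, Sabatelli
and Dibangoye \cite{source} proposed a compact linear program for selecting a
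greedy decision rule. The correctness of that program is their main theorem.

Two features of their proof call for another one. The first is its length. It
passes through update formulas for marginal and conditional occupancy states, a
lottery over collections of vectors, von Neumann's theorem, a change of variables
and Wald's maximin model. The second is a gap. The new variable is the product of
the lottery and a decision rule, but the program does not force it to be a
product. The argument therefore shows only that the value of the program is at
least the greedy value.

This paper starts from the program and reads each block of its variables as an
unnormalized decision rule. The objective is then a sum of ordinary Bellman
backups. One side of this identity is the program, the other is greedy selection,
and a separating hyperplane shows that they agree. The proof uses no result from
the POSG literature. It establishes the theorem for the value functions defined
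in \cite{source}, together with the converse that every greedy rule comes from an
optimal solution (Theorem~\ref{thm:main}). The proof and the algorithm of
\cite{source} also apply the statement to arbitrary finite estimates of a value
function. \emph{In that generality it is false} (Theorem~\ref{thm:limits}), and
Theorem~\ref{thm:main} gives the exact statement that replaces it.

\section{Background}

This section fixes the game, its occupancy-state form, and the representation of
value functions.

\subsection{Problem Formulation}

A zs-POSG has a maximizing player $\pb$, a minimizing player $\pw$, and finite
sets $X$ of states, $U=U^\pb\times U^\pw$ of controls and $Z=Z^\pb\times Z^\pw$
of observations. In state $x$, control $u$ pays $r_{xu}$ and leads to state $y$
and observation $z$ with probability $p^{uz}_{xy}$. There are $\ell<\infty$
stages, and the discount factor is $\gamma\in[0,1)$.

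Each player remembers its own controls and observations. Joint histories at stage
$\tau$ are written $o=(o^\pb,o^\pw)\in O_\tau$, and $ouz$ is the extension of $o$
by one stage. A \emph{decision rule} gives a distribution over a player's
controls for each of its histories at one stage. We write $a$ for decision rules
of $\pb$ and $b$ for those of $\pw$. A \emph{policy} consists of one decision
rule for each remaining stage.

\subsection{Problem Reformulation}

An \emph{occupancy state} at stage $\tau$ is a distribution $s$ on
$X\times O_\tau$. Its reward and successor are
\begin{align*}
R(s,a,b)&=\textstyle\sum_{x,o,u}s(x,o)\,a(u^\pb|o^\pb)\,b(u^\pw|o^\pw)\,r_{xu},\\
T(s,a,b)(y,ouz)&=\textstyle a(u^\pb|o^\pb)\,b(u^\pw|o^\pw)\sum_x s(x,o)\,p^{uz}_{xy}.
\end{align*}
Let $J_\tau(s,\pi,\rho)$ be the expected discounted return from $s$ when $\pb$
follows policy $\pi$ and $\pw$ follows policy $\rho$. By linearity, $R$, $T$ and
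$J_\tau$ make sense for unnormalized $s\ge0$, and $R$ and $T$ also for
unnormalized $a\ge0$. The \emph{value functions of player $\pb$} are
\[
\upsilon^\pb_\tau(s;\pi)=\min_\rho J_\tau(s,\pi,\rho)
\qquad\text{and}\qquad
\upsilon^*_\tau(s)=\max_\pi\upsilon^\pb_\tau(s;\pi).
\]
These are the two meanings given to $\upsilon^\pb_\tau$ in
\cite[Section~2]{source}. Given any function $\upsilon$ at stage $\tau+1$, a
decision rule is \emph{greedy for $\upsilon$} at $s$ if it attains the
\emph{greedy value}
\[
\max_a\min_b\ \bigl[R(s,a,b)+\gamma\,\upsilon(T(s,a,b))\bigr].
\]

\subsection{Uniform Continuity Properties}

Wiggers et al.\ \cite{wiggers} showed that the optimal value is concave in the
marginal of $\pb$ and convex in that of $\pw$ when the respective conditionals
are fixed. Delage et al.\ \cite{delage} added Lipschitz continuity, which relates
states with different conditionals. Cunha et al.\ \cite{cunha} gave the following
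representation, on which the linear program is built.

A \emph{collection} $V$ is a finite nonempty set of vectors
$\alpha\colon X\times O^\pb_{\tau+1}\to\mathbb{R}$. A nonempty, uniformly bounded
\emph{family} $\VV$ of collections \emph{represents} the function
\begin{equation}\label{eq:rep}
\upsilon(\sigma)=\sup_{V\in\VV}\omega_V(\sigma),\qquad
\omega_V(\sigma)=\sum_{h^\pw}\min_{\alpha\in V}\sum_{y,h^\pb}\sigma(y,h)\,\alpha(y,h^\pb),
\end{equation}
of nonnegative weights $\sigma$ on pairs $(y,h)\in X\times O_{\tau+1}$. This is
the formula used in \cite{source}, with each marginal probability moved inside
its minimum.

Both kinds of value function have this form. Against a fixed policy $\pi$, player
$\pw$ has a deterministic best response, which picks one of finitely many
continuation plans separately at each $h^\pw$. If $V_\pi$ is the set of return
vectors of these plans, then $\upsilon^\pb_{\tau+1}(\cdot\,;\pi)=\omega_{V_\pi}$.
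Hence the family $\VV^*$ of all $V_\pi$ represents $\upsilon^*_{\tau+1}$. Since
$\VV^*$ is usually infinite, algorithms store a finite family, and we call the
function it represents an \emph{estimate}. The question studied here is the
following.

\medskip
\noindent\fbox{\parbox{.97\linewidth}{\emph{For which function does the linear
program of \cite{source} select a greedy decision rule, and when is it the
function that the family represents?}}}

\section{Exploiting Unnormalized Decision Rules}

This section states the main result. Figure~\ref{fig:lp} recalls the linear
program. The decision rule that it returns is the \emph{marginal}
$a=\sum_V\theta_V$ of an optimal solution.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{.95\linewidth}
\begin{align*}
\textbf{Maximize}\quad&\textstyle\sum_{o^\pw}\eta(o^\pw)\\
\textbf{Subject to}\quad
&\textstyle\eta(o^\pw)\le\sum_V\sum_{z^\pw}\beta_V(o^\pw u^\pw z^\pw)
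&&\forall\,o^\pw,u^\pw\\
&\textstyle\beta_V(o^\pw u^\pw z^\pw)\le
 \sum_{o^\pb,u^\pb}\theta_V(u^\pb|o^\pb)\,g^\alpha(o,u,z^\pw)
&&\forall\,V,\ \alpha\in V,\ o^\pw,u^\pw,z^\pw\\
&\textstyle\sum_V\sum_{u^\pb}\theta_V(u^\pb|o^\pb)=1
&&\forall\,o^\pb\\
\textbf{Variables}\quad&\theta\ge0;\quad \eta,\beta\text{ real}.
\end{align*}
\end{minipage}}
\caption{The linear program of \cite{source} for an occupancy state $s$ and a
family $\VV$. If $\VV$ is infinite, $\theta_V$ and $\beta_V$ vanish for all but
finitely many $V$.}
\label{fig:lp}
\end{figure}

Its coefficients are\footnote{These are the coefficients in Appendix~A of
\cite{source}. The figure caption there also multiplies the reward by
$p^{uz}_{xy}$, a misprint that would divide the total immediate reward by
$|Z^\pw|$. The two versions agree in all examples below.}
\[
g^\alpha(o,u,z^\pw)=\sum_x s(x,o)\Bigl(\frac{r_{xu}}{|Z^\pw|}
+\gamma\sum_{y,z^\pb}p^{uz}_{xy}\,\alpha(y,o^\pb u^\pb z^\pb)\Bigr).
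\]

In \eqref{eq:rep}, one collection serves all histories of player $\pb$. The
program lets the collection depend on that player's history and control. To
express this, call $\lambda=(\lambda_V)_{V\in\VV}$ a \emph{split} if the
$\lambda_V$ are nonnegative functions of $(o^\pb,u^\pb)$ that sum to one, with
only finitely many nonzero. Put
$(\lambda_V\sigma)(y,ouz)=\lambda_V(o^\pb,u^\pb)\,\sigma(y,ouz)$, and define the
\emph{closure}
\[
\hat\upsilon(\sigma)=\sup_\lambda\sum_V\omega_V(\lambda_V\sigma).
\]
Splits concentrated on one collection show that $\hat\upsilon\ge\upsilon$.

\begin{theorem}[Proof in Appendix~\ref{app:main}]\label{thm:main}
Let $s$ be an occupancy state at stage $\tau$, and let $\upsilon$ be represented
by any finite family or by $\VV^*$.
\begin{enumerate}
\item[(i)] The value of the program in Figure~\ref{fig:lp} is the greedy value
for $\hat\upsilon$. The marginals of its optimal solutions are exactly the greedy
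decision rules for $\hat\upsilon$.
\item[(ii)] If $\upsilon$ is a value function of player $\pb$ at stage $\tau+1$,
then $\hat\upsilon=\upsilon$. The program thus yields exactly the greedy value
and the greedy decision rules for $\upsilon$.
\end{enumerate}
\end{theorem}

Part (ii) is the theorem of \cite{source} for value functions. The program is
unchanged, and so is its size. Negating the rewards gives the statement for
player $\pw$. The proof needs no conditional occupancy states and no separate
lottery over $\VV$, so there is no product to linearize. Like the original, it
exchanges a minimum and a maximum once. No proof can avoid this, because the
theorem contains von Neumann's minimax theorem (Appendix~\ref{app:limits}). We
prove the exchange directly.

The ingredients are classical. Unnormalized strategy weights come from the
sequence form \cite{kms}, and Hor\'ak et al.\ \cite{horak} use control-dependent
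mixtures of stored vectors in their program for one-sided games. The closure is a
concavification in the sense of Aumann and Maschler \cite{aumann}. Part (ii) is a
form of the concavity found in \cite{wiggers}, proved here by Kuhn's construction
\cite{kuhn}. The separation step is the standard one for systems of convex
inequalities \cite{fgh}. What this paper adds is the identification of the
program with the backup of the closure.

Later work of Escudie et al.\ contains a program with the same normalization of
$\theta$ \cite[Theorem~6]{neurips}, a two-step backup that solves one program per
collection \cite[Lemmas~4.2 and~4.3]{sequential}, and a backup for a fixed policy
\cite{cpi}. To our knowledge, neither Theorem~\ref{thm:main}(i) nor
Theorem~\ref{thm:limits} has been stated before. Our step-by-step comparison of
proofs is with \cite{source}.

\section{Point-Based Value Iteration}

This section turns to the estimates stored by point-based value iteration, which
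can differ from their closures. For these, $\hat\upsilon$ cannot be replaced by
$\upsilon$ in Theorem~\ref{thm:main}(i), even when every stored collection is the
exact value of a policy.

\begin{theorem}[Proof in Appendix~\ref{app:limits}]\label{thm:limits}
Consider two-stage games and estimates $\upsilon$ represented by finite families
$\VV\subseteq\VV^*$.
\begin{enumerate}
\item[(i)] There is an instance in which the program has a unique optimal
$\theta$, and its marginal is not greedy for $\upsilon$.
\item[(ii)] Computing a greedy decision rule for $\upsilon$ is NP-hard.
\end{enumerate}
\end{theorem}

Unless $\mathrm{P}=\mathrm{NP}$, then, no other linear program constructible in
polynomial time restores the statement for all estimates. The next result shows
that value iteration loses nothing by backing up the closure.

\begin{corollary}[Proof in Appendix~\ref{app:error}]\label{cor:error}
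Let $\epsilon\ge0$, and let $\upsilon$ be an estimate with
$\upsilon\le\upsilon^*_{\tau+1}+\epsilon$ at all occupancy states. Then
$\upsilon\le\hat\upsilon\le\upsilon^*_{\tau+1}+\epsilon$ at all occupancy states,
and
\[
\text{greedy value for }\upsilon\ \le\ \text{value of the program}\ \le\
\upsilon^*_\tau(s)+\gamma\epsilon .
\]
\end{corollary}

In particular,
$\|\hat\upsilon-\upsilon^*_{\tau+1}\|_\infty\le\|\upsilon-\upsilon^*_{\tau+1}\|_\infty$.
With $\epsilon=0$, a lower bound equals its closure wherever it is tight. The
conclusion of Theorem~\ref{thm:main}(ii) about greedy rules therefore also holds
for every lower-bound estimate that is tight at the successors of $s$.

\section{Conclusion}

The linear program of \cite{source} is a Bellman backup in which the maximizing
player selects a continuation privately. True value functions already allow for
such a choice, so for them the program is exactly greedy. For an estimate, it is
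exactly greedy for the closure, whose uniform error is no larger. The soundness
theorem and the sampling bound of \cite{source} are separate claims, which this
paper neither uses nor reproves.

\begin{thebibliography}{99}
\small
\bibitem{aumann} R.~J. Aumann and M.~Maschler. \emph{Repeated Games with
Incomplete Information}. MIT Press, 1995.
\bibitem{borgs} C.~Borgs, J.~Chayes, N.~Immorlica, A.~T. Kalai, V.~Mirrokni and
C.~Papadimitriou. The myth of the folk theorem. \emph{Games and Economic
Behavior} 70, 2010.
\bibitem{cunha} R.~F. Cunha, J.~Castellini, J.~Peralez and J.~S. Dibangoye. On
convex optimal value functions for POSGs. arXiv:2311.09459, 2023.
\bibitem{delage} A.~Delage, O.~Buffet, J.~S. Dibangoye and A.~Saffidine. HSVI can
solve zero-sum partially observable stochastic games. arXiv:2210.14640, 2022.
\bibitem{source} E.~Escudie, M.~Sabatelli and J.~S. Dibangoye.
$\epsilon$-Optimally solving zero-sum POSGs. arXiv:2406.00054, 2024.
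\bibitem{neurips} E.~C. Escudie, M.~Sabatelli, O.~Buffet and J.~S. Dibangoye.
$\varepsilon$-Optimally solving two-player zero-sum POSGs. \emph{NeurIPS}, 2025.
arXiv:2511.11282.
\bibitem{sequential} E.~C. Escudie, M.~Sabatelli and J.~S. Dibangoye. An
$\epsilon$-optimal sequential approach for solving zs-POSGs. arXiv:2602.24092,
2026.
\bibitem{cpi} E.~C. Escudie, M.~Sabatelli and J.~S. Dibangoye. Conservative
policy iteration for zero-sum POSGs. arXiv:2610.36847, 2026.
\bibitem{fgh} K.~Fan, I.~Glicksberg and A.~J. Hoffman. Systems of inequalities
involving convex functions. \emph{Proceedings of the AMS} 8, 1957.
\bibitem{horak} K.~Hor\'ak, B.~Bo\v{s}ansk\'y, V.~Kova\v{r}\'ik and
C.~Kiekintveld. Solving zero-sum one-sided partially observable stochastic games.
arXiv:2010.11243, 2020.
\bibitem{kms} D.~Koller, N.~Megiddo and B.~von Stengel. Efficient computation of
equilibria for extensive two-person games. \emph{Games and Economic Behavior} 14,
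1996.
\bibitem{kuhn} H.~W. Kuhn. Extensive games and the problem of information. In
\emph{Contributions to the Theory of Games II}, 1953.
\bibitem{smallwood} R.~D. Smallwood and E.~J. Sondik. The optimal control of
partially observable Markov processes over a finite horizon. \emph{Operations
Research} 21, 1973.
\bibitem{team} B.~von Stengel and D.~Koller. Team-maxmin equilibria. \emph{Games
and Economic Behavior} 21, 1997.
\bibitem{wiggers} A.~J. Wiggers, F.~A. Oliehoek and D.~M. Roijers. Structure in
the value function of two-player zero-sum games of incomplete information.
arXiv:1606.06888, 2016.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of (i)]
Back up each collection $V$ with its own block $\theta_V$, and add the results:
\begin{align}
F(\theta,b)&:=\sum_V\bigl[R(s,\theta_V,b)+\gamma\,\omega_V(T(s,\theta_V,b))\bigr]
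\label{eq:left}\\
&\phantom{:}=\sum_{o^\pw,u^\pw}b(u^\pw|o^\pw)\sum_{V,z^\pw}\min_{\alpha\in V}
\sum_{o^\pb,u^\pb}\theta_V(u^\pb|o^\pb)\,g^\alpha(o,u,z^\pw).
\label{eq:right}
\end{align}
The equality holds because $\gamma\,b(u^\pw|o^\pw)\ge0$ passes through the minimum
and the reward does not depend on $\alpha$.

By \eqref{eq:right}, $F$ is concave in $\theta$ and linear in $b$. Moreover,
$\min_bF(\theta,b)$ is the best objective of the program at $\theta$: raise each
$\beta$, and then each $\eta$, as far as the constraints allow.

Fix $a$, and let $\theta$ range over the convex set of variables with marginal
$a$. These are exactly the $\theta_V=\lambda_Va$ with $\lambda$ a split. Since
$T(s,\lambda_Va,b)=\lambda_VT(s,a,b)$, formula \eqref{eq:left} gives
\[
\sup_\theta F(\theta,b)=R(s,a,b)+\gamma\,\hat\upsilon(T(s,a,b)).
\]

Let $m=\sup_\theta\min_bF(\theta,b)$, so that $\sup_\theta F(\theta,b)\ge m$ for
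every $b$. Let $D$ be the finite set of deterministic decision rules of $\pw$.
The vectors of $\mathbb{R}^D$ lying coordinatewise below some
$(F(\theta,d))_{d\in D}$ form a convex set that misses the orthant
$(m,\infty)^D$. Separate the two sets by a nonzero linear functional $\mu$. It is
bounded below on the orthant, so $\mu\ge0$. Scale it to have sum one; its infimum
on the orthant is then $m$. The decision rule $b=\sum_d\mu_d\,d$ thus has
$F(\theta,b)\le m$ for every $\theta$. Hence
\begin{equation}\label{eq:exact}
\sup_{\theta\text{ with marginal }a}\ \min_bF(\theta,b)
=\min_b\bigl[R(s,a,b)+\gamma\,\hat\upsilon(T(s,a,b))\bigr].
\end{equation}
For a finite family, compactness shows that this supremum and the optimum of the
program are attained; for $\VV^*$ this is checked below. Maximizing
\eqref{eq:exact} over $a$ proves (i).
\end{proof}

\begin{proof}[Proof of (ii)]
Since $\omega_V\le\upsilon\le\hat\upsilon$, it suffices to show that
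$\sum_V\upsilon(\lambda_V\sigma)\le\upsilon(\sigma)$ for every split. Given
policies $\pi_V$ from stage $\tau+1$, let player $\pb$ draw $V$ privately with
probability $\lambda_V(o^\pb,u^\pb)$ and then follow $\pi_V$.

This behavior is a policy $\pi$. For a history $h$ of $\pb$ extending
$o^\pb u^\pb$, let $w_V(h)$ be $\lambda_V(o^\pb,u^\pb)$ times the probabilities
that $\pi_V$ gives to the later controls in $h$. Set
$\pi(\cdot|h)=\sum_Vw_V(h)\pi_V(\cdot|h)/\sum_Vw_V(h)$, and follow any $\pi_V$
where the denominator vanishes. The probabilities of $\pi$ along $h$ telescope to
$\sum_Vw_V(h)$. So
$J_{\tau+1}(\sigma,\pi,\rho)=\sum_VJ_{\tau+1}(\lambda_V\sigma,\pi_V,\rho)$ for all
$\sigma$ and $\rho$. Minimizing over $\rho$ gives
\begin{equation}\label{eq:merge}
\sum_V\upsilon^\pb_{\tau+1}(\lambda_V\sigma;\pi_V)\le\upsilon^\pb_{\tau+1}(\sigma;\pi).
\end{equation}
For the value function of a fixed policy, take every $\pi_V$, and hence $\pi$, to
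be that policy. For $\upsilon^*_{\tau+1}$, take $\pi_V$ optimal at
$\lambda_V\sigma$.
\end{proof}

\paragraph{Attainment for the infinite family $\VV^*$.}
Apply \eqref{eq:merge} to $\theta_V=\lambda_Va$, with $\pi_V$ a policy that
generates $V$. The resulting $\pi$ does not depend on $b$, and
\[
\min_bF(\theta,b)\le
\min_b\bigl[R(s,a,b)+\gamma\,\upsilon^\pb_{\tau+1}(T(s,a,b);\pi)\bigr]
=\upsilon^\pb_\tau(s;(a,\pi)).
\]
For any $(a,\pi)$, the right side is achieved by placing all of $a$ on $V_\pi$.
It is continuous on the compact set of pairs $(a,\pi)$, so both maxima needed in
(i) are attained. The value of the program is $\upsilon^*_\tau(s)$, so the
theorem also recovers Bellman's equation \cite{delage}: the greedy value for
$\upsilon^*_{\tau+1}$ is $\upsilon^*_\tau(s)$.

\section{Proof of Theorem~\ref{thm:limits}}\label{app:limits}

An array $P(i,k,j)$, with $i,k\in U^\pb$ and $j\in U^\pw$, defines a two-stage
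game with one observation per player and any fixed rational $\gamma\in(0,1)$.
From a known initial state, controls $(i,j)$ pay nothing and lead to the
absorbing state $(i,j)$. There, control $k$ of player $\pb$ pays
$P(i,k,j)/\gamma$, whatever $\pw$ does. The last-stage policy ``play $k$'' has a
singleton collection $V_k\in\VV^*$. For a family of such collections, at the
initial occupancy state $s_0$, the greedy problem for $\upsilon$ and the program
are respectively
\begin{equation}\label{eq:two}
\max_a\min_b\max_k\sum_{i,j}a_ib_jP(i,k,j)
\qquad\text{and}\qquad
\max_\theta\min_j\sum_{k,i}\theta_{ki}P(i,k,j),
\end{equation}
where $\theta$ is a distribution on pairs $(k,i)$. If $P$ does not depend on $i$,
then $\hat\upsilon=\upsilon$ at all successors of $s_0$, and the equality of
these two values is von Neumann's theorem.

\begin{proof}[Proof of (i)]
Take $U^\pb=\{1,2,3\}$, $U^\pw=\{1,2\}$, $\VV=\{V_1,V_2\}$ and
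\[
P(i,k,j)=C_{ij}\,\one[k=j],\qquad
C=\begin{pmatrix}4&1\\1&4\\3&3\end{pmatrix}.
\]
With $c_j=\sum_ia_iC_{ij}$, the greedy objective at $a$ is
\[
\min_b\max\{b_1c_1,b_2c_2\}=\frac{c_1c_2}{c_1+c_2}\le\frac{c_1+c_2}{4}=\frac{5+a_3}{4}.
\]
The only greedy rule is therefore $a=(0,0,1)$, with value $3/2$.

The program maximizes the smaller of $\sum_i\theta_{1i}C_{i1}$ and
$\sum_i\theta_{2i}C_{i2}$. Their sum is at most $4$, with equality only if
$\theta_{11}+\theta_{22}=1$. The unique optimum is thus
$\theta_{11}=\theta_{22}=1/2$, with value $2$. Its marginal $(1/2,1/2,0)$ has
greedy objective $5/4<3/2$.
\end{proof}

This family can arise in point-based value iteration. At the sample
$T(s_0,\text{uniform},j)$, the unique optimal last-stage rule is ``play $j$'', so
backups at these two samples produce $V_1$ and $V_2$.

\begin{proof}[Proof of (ii)]
By von Neumann's theorem, the first value in \eqref{eq:two} equals
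\[
\max_{a,\xi}\min_j\sum_{i,k}a_i\,\xi_k\,P(i,k,j),
\]
where $\xi$ is a distribution on the indices $k$. This is a team-maxmin value
\cite{team}, whose hardness is due to Borgs et al.\ \cite{borgs}. We include a
direct reduction from independent set.

Given a simple graph with vertex set $U^\pb$ and an integer $q\ge1$, let $\VV$
contain every $V_k$. Give player $\pw$ two controls for each vertex $v$, with
payoffs $\one[i=v]-\one[k=v]$ and $1/q-\one[i=v]$. Add one control with payoff
$-\one[i\text{ and }k\text{ are adjacent}]$. All expected payoffs are nonnegative
exactly when $a=\xi$, every $a_v\le1/q$, and the support of $a$ is independent.
Such an $a$ exists exactly when the graph has an independent set of size at least
$q$. In that case the support of every greedy rule is such a set, so inspecting
one greedy rule decides the instance.
\end{proof}

\section{Proof of Corollary~\ref{cor:error}}\label{app:error}

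\begin{proof}
For an occupancy state $\sigma$ and a split $\lambda$, positive homogeneity and
\eqref{eq:merge} give
\[
\sum_V\omega_V(\lambda_V\sigma)
\le\sum_V\bigl[\upsilon^*_{\tau+1}(\lambda_V\sigma)+\epsilon\|\lambda_V\sigma\|_1\bigr]
\le\upsilon^*_{\tau+1}(\sigma)+\epsilon .
\]
Thus $\upsilon\le\hat\upsilon\le\upsilon^*_{\tau+1}+\epsilon$, and the three
greedy values are ordered in the same way. The second is the value of the
program, by Theorem~\ref{thm:main}(i). The third is
$\upsilon^*_\tau(s)+\gamma\epsilon$, by Bellman's equation as derived in
Appendix~\ref{app:main}.
\end{proof}

\end{document}
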